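# Mistake Bounds for Ellipsoid Learners without Volumes

Claude

*Autonomous unpublished manuscript*

## Abstract

In this work, we give a short proof of the mistake bound of Yang, Jin and Ye (2009) for CELLIP, their classical ellipsoid method for online learning. The key idea is to follow one point, the target classifier, and to observe that every mistake leaves it deeper inside the ellipsoid. A single inequality yields the published bound under the published hypotheses. The same inequality improves the bound to $1/\gamma^2$, which is optimal. We also examine their second bound, for the improved method IELLIP. That bound is false as stated, even on separable data. We give counterexamples and prove a corrected version with the same potential.

## 1. Introduction

A mistake bound limits the number of errors that an online learner can make on a sequence of examples. For additive learners, such bounds usually come from comparing the weight vector with a fixed target (Agmon, 1954; Motzkin & Schoenberg, 1954; Novikoff, 1962; Crammer et al., 2006). The ellipsoid method (Shor, 1977) is usually analyzed through volumes instead. Yang et al. (2009) turned it into two online learners and stated a mistake bound for each: their Theorem 3 for CELLIP and their Theorem 4 for IELLIP. We know of no later proof or correction of either.

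The volume argument for CELLIP has two costs. (I) *Geometry.* It needs an inner ball, a covering theorem for ellipsoidal caps, and a formula for the change of volume. (II) *Sharpness.* It leaves a logarithmic factor in the bound. We avoid both by tracking the slack of the target in the inequality that defines the ellipsoid. The slack is at most one, and every mistake multiplies it by at least a fixed factor greater than one.

The ingredients have a history. Yang et al. (2009) use the same quadratic form, though only for IELLIP, and similar Lyapunov functions appear in bounded-noise estimation (Dasgupta & Huang, 1987). Burrell and Todd (1985) certify containment in an ellipsoid by adding up quadratic inequalities of slabs; see also Todd (2023). Our one-step inequality is an instance of that device, and we prove it directly. Goffin (1984) relates the ellipsoid method to relaxation in a variable metric. Our contribution is to observe that, for CELLIP, the calculation that certifies containment already counts the mistakes.

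## 2. Mistake Bounds by a Single Potential

We first recall the two learners and then treat them in turn.

### 2.1. Introduction to the Two Learners

The examples are $(x_t,y_t)\in\mathbb R^d\times\{-1,+1\}$ for $t=1,\dots,T$, with $0<\|x_t\|\le1$. (The updates are undefined for a zero instance.) Write $z_t=y_tx_t$. Each learner stores a center $w_t$, with $w_1=0$, and a positive definite matrix $P_t$. Trial $t$ is a mistake if $w_t^\top z_t\le0$, and $M$ denotes the number of mistakes. Our upper bounds also hold if some ties are counted as correct.

A correct trial changes nothing. On a mistake, both learners set

$$\sigma_t=\sqrt{z_t^\top P_tz_t},\qquad g_t=\frac{z_t}{\sigma_t},\qquad \alpha_t=\frac{a\gamma-w_t^\top z_t}{\sigma_t},\qquad w_{t+1}=w_t+\alpha_tP_tg_t, \tag{1}$$

where $\gamma$ is the desired margin and $a$ is a parameter.

**CELLIP** starts from $P_1=(1+r)I$, where $r=(1-a)\gamma$, and uses

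$$P_{t+1}=(1-\alpha_t^2)P_t-2\alpha_t(1-\alpha_t)P_tg_tg_t^\top P_t. \tag{2}$$

**IELLIP** starts from $P_1=I$, takes $a=1$, and uses

$$P_{t+1}=\frac{P_t-c_tP_tg_tg_t^\top P_t}{1-c_t},\qquad c_t=cb^{t-1}, \tag{3}$$

where $b,c\ge0$ and $b+c<1$. Any other $a>0$ would only rescale the centers of IELLIP and leave its predictions unchanged.

Since $g_t^\top P_tg_t=1$, direct multiplication shows that for $0\le k<1$,

$$\left(P_t-kP_tg_tg_t^\top P_t\right)^{-1}=P_t^{-1}+\frac{k}{1-k}\,g_tg_t^\top. \tag{4}$$

For a fixed vector $v$, define

$$q_t=(v-w_t)^\top P_t^{-1}(v-w_t).$$

The current ellipsoid contains $v$ exactly when $q_t\le1$. We call $1-q_t$ the *slack* of $v$.

### 2.2. The Bound for the Classical Method (CELLIP)

We take $0<a<1$ and $0<\gamma\le1$. This loses nothing: for $a\in\{0,1\}$ or $\gamma=0$, the published bound contains $\log0$ or a zero denominator and gives no finite estimate. The following lemma is the only tool we need.

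**Lemma 1.** *Suppose CELLIP errs at trial $t$, with $P_t\succ0$, $q_t<1$ and $v^\top z_t\ge a\gamma$. Then $0<\alpha_t<1$, $\;0\prec P_{t+1}\preceq(1-\alpha_t^2)P_t$, and*

$$1-q_t\le(1-\alpha_t^2)(1-q_{t+1}). \tag{5}$$

*In particular, $q_{t+1}<1$.*

*Proof.* Drop the index $t$ and put $s=g^\top(v-w)$. The mistake, the margin of $v$, and the Cauchy–Schwarz inequality give, in that order,

$$0<\alpha\le s\le\sqrt q<1.$$

By (2) and (4) with $k=2\alpha/(1+\alpha)$,

$$(1-\alpha^2)P_{t+1}^{-1}=P^{-1}+\frac{2\alpha}{1-\alpha}\,gg^\top,$$

which proves the claims about $P_{t+1}$. Evaluate this quadratic form at $v-w_{t+1}=v-w-\alpha Pg$, and use $0\le s-\alpha\le1-\alpha$:

$$\begin{aligned}(1-\alpha^2)q_{t+1}&=q-2\alpha s+\alpha^2+\frac{2\alpha}{1-\alpha}(s-\alpha)^2\\&\le q-2\alpha s+\alpha^2+2\alpha(s-\alpha)=q-\alpha^2.\end{aligned} \tag{6}$$

Subtracting both sides from $1-\alpha^2$ gives (5). □

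Multiplying (5) over the mistakes gives the published bound.

**Theorem 1** (Theorem 3 of Yang et al., 2009). *Suppose a unit vector $u$ satisfies $y_tu^\top x_t\ge\gamma$ for all $t$. Then the number of mistakes of CELLIP satisfies*

$$M\le\frac{2\log(1-a)+2\log\gamma-\log(1+(1-a)\gamma)}{\log\left(1-a^2\gamma^2/(1+(1-a)\gamma)^2\right)}. \tag{7}$$

The remaining few lines of the proof are in Appendix A. Applying the lemma to $au$ in place of $u$, and summing, removes both the logarithm and the parameter $a$.

**Theorem 2.** *Under the hypotheses of Theorem 1, $M\le1/\gamma^2$, and $1/\gamma^2$ is at most the right side of (7). If $d\ge\lfloor1/\gamma^2\rfloor$, every deterministic learner can be forced to make $\lfloor1/\gamma^2\rfloor$ mistakes under these hypotheses.*

The proof is in Appendix B.

### 2.3. The Bound for the Improved Method (IELLIP)

For $\gamma>0$ and a unit vector $u$, let

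$$l_t=\max(0,\gamma-y_tu^\top x_t),\qquad K=\frac{1-b}{1-b-c}.$$

Theorem 4 of Yang et al. (2009) asserts that IELLIP satisfies

$$M\le\frac1{\gamma^2}+\frac{2K}{\gamma}\sum_{t=1}^Tl_t. \tag{8}$$

Their printed loss omits $y_t$, which we read as a misprint. Our first counterexample works under either reading.

We do not prove (8), because it is false. Its published derivation uses $|u^\top x_t|\le\gamma$ and $x_t^\top P_tx_t\ge1$, and neither follows from the hypotheses. The next theorem shows that both terms of (8) must change.

**Theorem 3.** *Fix $b,c\ge0$ with $b+c<1$.*

*(i) For every $0<\gamma<1$ and every $T$, there are $T$ examples and a unit vector $u$ with $\sum_tl_t\le2$ such that IELLIP errs on every trial.*

*(ii) For every $C<1/(1-c)$, there are $\gamma>0$ and a sequence of unit-length examples, separated with margin $\gamma$ by a unit vector, on which IELLIP makes more than $C/\gamma^2$ mistakes. Thus (8) fails on separable data whenever $c>0$.*

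The constructions are in Appendix C. The slack of $u$ does give a valid replacement for (8), with no change to the algorithm.

**Theorem 4.** *For every $\gamma>0$ and every unit vector $u$, IELLIP satisfies*

$$M\le\frac K{\gamma^2}+\frac2\gamma\sum_{t=1}^Tl_t+\frac K{\gamma^2}\sum_{t=1}^T\frac{l_t^2}{\|x_t\|^2}. \tag{9}$$

The proof is in Appendix D.

## 3. Evaluation

We compare our argument with the original one, and then discuss how sharp the corrected bound is.

### 3.1. Comparison with the Baseline Proof

The original proof of (7) places a ball inside the set of consistent classifiers and shows geometrically that each ellipsoid covers a cap of its predecessor. It then computes the volume ratio, proves two further lemmas on $P_t$ and $\alpha_t$, and compares volumes. Our proof consists of Lemma 1 and one product. The calculation (6) replaces the covering theorem. The ball, the determinants and the dimension do not appear.

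Dropping the ball also closes a gap. The original argument requires the initial ellipsoid, of radius $\sqrt{1+r}$, to contain the ball of radius $r$ about $u$. That ball contains $(1+r)u$, so the inclusion fails. We need only that $u$ is an interior point.

The original appendix ends with an expression different from the stated bound (7), of order $\gamma^{-1}\log(1/\gamma)$ for fixed $a$. The lower bound in Theorem 2 rules that expression out.

### 3.2. The Role of the Terms in the Corrected Bound

When $b=0$ we have $K=1/(1-c)$, so Theorem 3(ii) shows that the leading constant of (9) is best possible in that case. By Theorem 3(i), no bound linear in the total hinge loss can hold with coefficients depending only on $\gamma$, $b$ and $c$. Squared losses are natural here: for $c=0$, IELLIP makes the hard-margin Passive-Aggressive update on each mistake, and the analysis of that update also involves them (Crammer et al., 2006).

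## 4. Conclusion

We have derived the mistake bound for CELLIP from one inequality on the slack of the target, and sharpened it to the optimal $1/\gamma^2$. For IELLIP, we have disproved the published bound and obtained a corrected one from the same potential. We have not determined the best leading constant for IELLIP when $b>0$. It lies between $1/(1-c)$ and $K$.

## Appendix A: Proof of Theorem 1

Take $v=u$. Since $q_1=1/(1+r)<1$, Lemma 1 applies inductively at every mistake. It gives $P_t\preceq(1+r)I$, so $\alpha_t^2\ge a^2\gamma^2/(1+r)$ by (1). Multiplying (5) over the $M$ mistakes, and using $q_{T+1}\ge0$ and $0<r<1$, we get

$$\frac{r^2}{1+r}\le\frac r{1+r}=1-q_1\le\left(1-\frac{a^2\gamma^2}{1+r}\right)^M\le\left(1-\frac{a^2\gamma^2}{(1+r)^2}\right)^M.$$

Take logarithms and divide by the negative number $\log(1-a^2\gamma^2/(1+r)^2)$. Since $r=(1-a)\gamma$, the result is (7). □

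## Appendix B: Proof of Theorem 2

Take $v=au$. Then $q_1=a^2/(1+r)<1$, and Lemma 1 again applies at every mistake. Set $\lambda_1=1+r$. Let $\lambda_{t+1}=(1-\alpha_t^2)\lambda_t$ on a mistake and $\lambda_{t+1}=\lambda_t$ otherwise. The lemma gives $P_t\preceq\lambda_tI$, so $\lambda_t\alpha_t^2\ge a^2\gamma^2$ on each mistake. Multiplying (6) by $\lambda_t$ yields

$$\lambda_{t+1}q_{t+1}\le\lambda_tq_t-a^2\gamma^2.$$

The nonnegative quantity $\lambda_tq_t$ starts at $a^2$, so $M\le1/\gamma^2$.

For the comparison with (7), Bernoulli's inequality gives

$$\left(1-\frac{a^2\gamma^2}{(1+r)^2}\right)^{1/\gamma^2}\ge1-\frac{a^2}{(1+r)^2}\ge\frac{r}{1+r}\ge\frac{r^2}{1+r},$$

and we take logarithms as before.

The lower bound is the standard one. Present $n=\lfloor1/\gamma^2\rfloor$ orthonormal instances and label each against the learner's prediction. The unit vector $n^{-1/2}\sum_ty_tx_t$ has margin $n^{-1/2}\ge\gamma$. □

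## Appendix C: Proof of Theorem 3

We specify only the vectors $z_t$, and may take every label to be $+1$. If ties are instead resolved by a fixed value of $\operatorname{sign}(0)$, then on each tie we choose the opposite label and put $x_t=y_tz_t$.

As long as every trial has been a mistake, let $Q_t=P_t\prod_{i<t}(1-c_i)$. Then $Q_1=I$, $\;0\prec Q_t\preceq I$, and the updates read

$$w_{t+1}=w_t+\frac{\gamma-w_t^\top z_t}{z_t^\top Q_tz_t}\,Q_tz_t,\qquad Q_{t+1}=Q_t-c_t\frac{Q_tz_tz_t^\top Q_t}{z_t^\top Q_tz_t}. \tag{10}$$

Below, $e_1,e_2,\dots$ are orthonormal.

**Part (i).** Put $\varepsilon=\gamma(1-\gamma^2)^T$ and

$$u=e_1,\qquad z_1=-\varepsilon e_1,\qquad z_t=\gamma e_1+\sqrt{1-\gamma^2}\,e_t\quad(2\le t\le T).$$

The total loss is $\gamma+\varepsilon\le2$. The first trial is a tie, hence a mistake, and it gives $w_2=-(\gamma/\varepsilon)e_1$.

For $t\ge2$, the vector $e_t$ is orthogonal to all earlier examples, so (10) gives $Q_te_t=e_t$ and $w_t^\top e_t=0$. Write $h_t=1-w_t^\top e_1$ and $p_t=e_1^\top Q_te_1\in(0,1]$. Then $w_t^\top z_t=\gamma(1-h_t)$, so trial $t$ is a mistake if $h_t>1$. In that case (10) gives

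$$h_{t+1}=h_t-\frac{\gamma^2p_th_t}{\gamma^2p_t+1-\gamma^2}=\frac{(1-\gamma^2)h_t}{\gamma^2p_t+1-\gamma^2}\ge(1-\gamma^2)h_t.$$

Since $h_2>(1-\gamma^2)^{-T}$, induction gives $h_t>1$ for $2\le t\le T$. Hence $M=T$.

**Part (ii).** Fix integers $m,n\ge2$. The examples will not depend on $\gamma$, which we choose last. First present $e_1,\dots,e_m$. Each is a tie, and afterwards the state is

$$w=\gamma e,\qquad Q=I-\sum_{i=1}^mc_ie_ie_i^\top,\qquad\text{where } e=e_1+\dots+e_m.$$

Let $\theta=1-1/m$ and $f=(e_1-e/m)/\sqrt\theta$. Then $f$ is a unit vector with $f^\top e=0$ and $f^\top e_1=\sqrt\theta$. In particular, $\kappa=f^\top Qf$ satisfies $0<\kappa\le1-c\theta$.

Choose unit vectors $v_1,\dots,v_n$, orthogonal to $e_1,\dots,e_m$, that form a regular simplex, so that $v_i^\top v_j=-1/(n-1)$ for $i\ne j$. Next present the unit vectors

$$z_{m+j}=\mu f+\sqrt{1-\mu^2}\,v_j\quad(1\le j\le n),\qquad \mu=\bigl(1+(n-1)\kappa\bigr)^{-1/2}.$$

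They are orthogonal to $w$, and for $i\ne j$,

$$z_{m+i}^\top Qz_{m+j}=\mu^2\kappa-\frac{1-\mu^2}{n-1}=0.$$

By (10) and induction, an update on one of them changes neither $Q_tz$ nor $w_t^\top z$ for any later one $z$. So all these trials are ties as well, and $M=m+n$.

Finally, set

$$\beta=\frac1{\mu\sqrt\theta},\qquad \gamma=\bigl((\beta+1)^2+m-1\bigr)^{-1/2},\qquad u=\gamma(e+\beta e_1).$$

Then $\|u\|=1$, $\;u^\top e_i\ge\gamma$ for $i\le m$, and $u^\top z_{m+j}=\gamma$ for $j\le n$. As $n\to\infty$ with $m$ fixed, $\beta^2/n\to\kappa/\theta$, and therefore

$$\gamma^2M\to\frac\theta\kappa\ge\frac\theta{1-c\theta}.$$

The last expression tends to $1/(1-c)$ as $m\to\infty$. Taking $m$ and then $n$ large gives $\gamma^2M>C$. □

## Appendix D: Proof of Theorem 4

Discard the correct trials and number the mistakes $1,\dots,M$, each keeping its own coefficient $c_t$. These coefficients sum to at most $c/(1-b)$, so

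$$\pi_t:=\prod_{i<t}(1-c_i)\ge1-\frac c{1-b}=\frac1K.$$

The Cauchy–Schwarz inequality gives $P_tg_tg_t^\top P_t\preceq P_t$. Hence (3) implies $P_t\preceq P_{t+1}\preceq P_t/(1-c_t)$, and so $\|x_t\|^2\le\sigma_t^2\le1/\pi_t$.

Take $v=u$. Put $s=g_t^\top(u-w_t)$ and $\delta=s-\alpha_t=(u^\top z_t-\gamma)/\sigma_t$. By (4), $P_{t+1}^{-1}=(1-c_t)P_t^{-1}+c_tg_tg_t^\top$. Expanding as in (6),

$$q_{t+1}=(1-c_t)(q_t-2\alpha_ts+\alpha_t^2)+c_t\delta^2=(1-c_t)(q_t-s^2)+\delta^2.$$

We use $\alpha_t\ge\gamma/\sigma_t$ and distinguish two cases.

- If $l_t=0$, then $0\le\delta\le\|x_t\|/\sigma_t\le1$, and $s^2\ge\alpha_t^2+\delta^2\ge\pi_t\gamma^2+\delta^2$.
- If $l_t>0$, then $\delta=-l_t/\sigma_t$, so $\delta^2\le l_t^2/\|x_t\|^2$. Also $s\ge(\gamma-l_t)/\sigma_t$, so $s^2\ge\pi_t\max(0,\gamma-l_t)^2\ge\pi_t(\gamma^2-2\gamma l_t)$.

In both cases,

$$q_{t+1}\le(1-c_t)\bigl(q_t-\pi_t(\gamma^2-2\gamma l_t)\bigr)+c_t+\frac{l_t^2}{\|x_t\|^2}.$$

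Subtract both sides from $1$ and divide by $\pi_{t+1}=(1-c_t)\pi_t\ge1/K$:

$$\frac{1-q_{t+1}}{\pi_{t+1}}\ge\frac{1-q_t}{\pi_t}+\gamma^2-2\gamma l_t-\frac{Kl_t^2}{\|x_t\|^2}.$$

The quantity $(1-q_t)/\pi_t$ starts at $0$ and never exceeds $K$. Summing and dividing by $\gamma^2$ gives (9) with the sums restricted to mistakes. The other trials add only nonnegative terms. □

## References

Agmon, S. (1954). The relaxation method for linear inequalities. *Canadian J. Math.*, *6*, 382–392.

Burrell, B. P., & Todd, M. J. (1985). The ellipsoid method generates dual variables. *Math. Oper. Res.*, *10*, 688–700.

Crammer, K., Dekel, O., Keshet, J., Shalev-Shwartz, S., & Singer, Y. (2006). Online passive-aggressive algorithms. *J. Mach. Learn. Res.*, *7*, 551–585.

Dasgupta, S., & Huang, Y.-F. (1987). Asymptotically convergent modified recursive least-squares with data-dependent updating and forgetting factor for systems with bounded noise. *IEEE Trans. Inform. Theory*, *33*, 383–392.

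Goffin, J.-L. (1984). Variable metric relaxation methods, part II: The ellipsoid method. *Math. Programming*, *30*, 147–162.

Motzkin, T. S., & Schoenberg, I. J. (1954). The relaxation method for linear inequalities. *Canadian J. Math.*, *6*, 393–404.

Novikoff, A. B. J. (1962). On convergence proofs on perceptrons. *Proc. Symp. on the Mathematical Theory of Automata* (pp. 615–622).

Shor, N. Z. (1977). Cut-off method with space extension in convex programming problems. *Cybernetics*, *13*, 94–96.

Todd, M. J. (2023). The ellipsoid method redux. arXiv:2301.07632.

Yang, L., Jin, R., & Ye, J. (2009). Online learning by ellipsoid method. *Proc. 26th Int. Conf. on Mach. Learn.* doi:10.1145/1553374.1553521.
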